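# On the Power of Finite Precision ReLU RNNs to Reset a Counter

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks with ReLU activation are commonly said to simulate real-time counter machines, as LSTMs do. We ask whether they can perform the counter operation that the LSTM gets from its forget gate: the reset to zero. We consider networks that take one step per symbol, and whose values have unbounded range but a bounded number of fractional digits.

If the arithmetic is exact, as it is with integer parameters, the answer is no, however deep the recurrent cell. Such a network can decide a property of the text after the last separator only if that property is regular. For inputs of length up to $n$, one resettable counter requires size $\Theta(\log^* n)$, and recognizing the prefixes of Dyck-2 requires size $\Omega(\log n/\log\log n)$. Here size bounds the number of units, the bit length of the weights and the fractional precision.

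If every neuron is rounded, the answer is yes. Each counter machine with resets is then simulated by a fixed Elman network whose states are $O(\log n)$-bit integers.

## 1 Introduction

A ReLU neuron with a unit self-connection can count. Chen et al. (2018) use this to recognize $a^nb^n$ and $a^nb^nc^n$. Weiss, Goldberg and Yahav (2018) conclude that the finite precision Elman network with ReLU activation (IRNN) has, like the LSTM, at least the power of their simplified $k$-counter machine (SKCM).

Their argument for the IRNN covers increments, decrements and comparisons to zero. However, the formal SKCM of their Appendix A has one more operation, $\times 0$. The LSTM performs it by closing its gates, which is the purpose for which the forget gate was introduced (Gers et al., 2000). The IRNN has no gates. Can it reset a counter in some other way?

We show that the answer depends on rounding.

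- A finite precision ReLU network that never rounds cannot reset a counter. The same holds for every other non-regular memory (Theorem 1).
- For such networks, the cost of a resettable counter on inputs of length up to $n$ is $\Theta(\log^* n)$ (Theorems 2 and 3).
- A network that rounds its neurons can reset a counter, with constantly many neurons and at all lengths (Theorem 4).

The closest earlier result is that of Fischer, Meyer and Rosenberg (1968), who show that a reset instruction adds power to real-time counter machines. Their counters move in bounded steps. A ReLU network can double a register, clear it in logarithmic time, and reach exponentially many configurations, so it needs a different argument. For the same reason, lower bounds that count configurations (Merrill, 2019; Hewitt et al., 2020) do not apply here. We count linearly independent directions instead.

On the positive side, the stacks of Siegelmann and Sontag (1995) can be reset, but they use unboundedly many fractional digits. Merrill et al. (2026, Lemma 3) state a simulation of real-time counter machines by log-precision networks with a multilayer ReLU cell. Their notion of precision lets denominators grow, so there is no conflict with our results. Theorem 1 does show that no simulation of resets can stay within the integers without rounding. Nowak et al. (2026) stress that expressivity depends on the arithmetic, and analyze arithmetic with finitely many values. Our results concern unbounded range.

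## 2 The RNN Models

A network with finitely many possible values is a finite automaton. To speak of unbounded counting, we therefore take *finite precision* to mean a bounded number of fractional digits, with no bound on the integer part. Inputs are one-hot, and each symbol is processed in one step. We write $[y]_+=\max(0,y)$.

**IRNN.** The state is updated by
$$h_t=[Wx_t+Uh_{t-1}+b]_+ ,$$
and a classifier applied to the final state accepts or rejects.

**ReLU network.** Our lower bounds hold for a larger class. The state is a vector $h\in\mathbb R^d$, and we call $d$ the *dimension*. In each step, a fixed list of *units* is evaluated in order.

- The *pre-activation* $p$ of a unit is an affine function of $h$, the input, and the values of earlier units. Its *value* is $[p]_+$.
- The next state is an affine function of $h$, the input, and the unit values.
- One unit, the *output unit*, does not depend on the current input, directly or indirectly. A word is accepted if this unit has positive pre-activation in the state reached on that word.

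This covers IRNNs with linear or ReLU-MLP classifiers, stacked IRNNs, and recurrent cells that are arbitrary ReLU MLPs. We write $h(w)$ for the state reached on $w$.

**Exact arithmetic.** A ReLU network is *exact* if there is an integer $q\ge1$ such that all pre-activations, on all inputs, are multiples of $1/q$. Every network with integer parameters is exact. So is every network with rational parameters whose reachable states have a bounded number of fractional digits.

The *size* of an exact network is the least $s$ such that the dimension and the number of units are at most $s$, and $q$ and the absolute values of all weights are at most $2^s$. The biases and the initial state do not count toward the size.

**Rounded arithmetic.** A *rounded IRNN* has dyadic rational parameters and the update
$$h_t=\operatorname{rnd}\big([Wx_t+Uh_{t-1}+b]_+\big).$$
Here $\operatorname{rnd}$ rounds each coordinate to an integer, either always down or always to the nearest one. Any other fixed number of fractional bits is equivalent to this by rescaling.

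## 3 Power of Resetting

A *counter machine* is a finite automaton with finitely many integer counters, initially zero. On each symbol it changes state and applies one of $+1,-1,\times0,\times1$ to each counter. These choices, and acceptance, may depend on the state and on which counters are zero. An SKCM is the special case in which the counter operations depend on the symbol alone.

**Last segments.** Let $L\subseteq\Sigma^*$ with $\Sigma$ nonempty, and let $\#\notin\Sigma$ be a separator. The language $\mathrm{Last}(L)$ consists of the words whose longest separator-free suffix is in $L$. Recognizing it amounts to judging the current sentence of a document without having the state cleared externally between sentences. Our main example is
$$C=\mathrm{Last}\big(\{w\in\{a,b\}^*:|w|_a=|w|_b\}\big).$$
An SKCM with one state and one counter recognizes $C$, using $+1$ on $a$, $-1$ on $b$ and $\times0$ on $\#$.

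**Bracket prefixes.** Let $P$ be the set of prefixes of well-nested words over two pairs of brackets. This is the language underlying next-bracket prediction for Dyck-2. Here the old memory has to be set aside, but not erased.

We write $\mathrm{tow}_0(y)=y$ and $\mathrm{tow}_{k+1}(y)=2^{\mathrm{tow}_k(y)}$. Then $\log^*n$ is the least $k$ with $\mathrm{tow}_k(1)\ge n$.

## 4 IRNNs as SKCMs

Proofs of the first two theorems are in Appendix A, and proofs of the last two are in Appendix B.

**Exact networks.** The input enters a ReLU network additively, so $t$ symbols can change the state by at most $2^{O(t)}$. A large memory therefore outlives a separator. While it lasts, it has to lie in a direction that the decisions of the network ignore. We show that a much shorter second segment needs a new direction, a still shorter third segment needs another, and so on.

**Theorem 1.** *Some exact ReLU network recognizes $\mathrm{Last}(L)$ if and only if $L$ is regular. If $L$ is not regular, every exact network that is correct on all words with at most $k$ separators has dimension at least $k$.*

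In particular, no exact network recognizes the SKCM language $C$. The proof also bounds the length of the first mistake.

**Theorem 2.** *Consider an exact ReLU network of size $s$ and dimension $d$.*

*(a) If it agrees with $C$ on all words of length at most $n$, then*
$$d\ \ge\ \log^*n-\log^*(66s^3)-1 .$$
*Hence $s\ge(1-o(1))\log^*n$.*

*(b) If it agrees with $P$ on all words of length at most $n$, then $n<2(33s^3)^{d+1}$. Hence $s=\Omega(\log n/\log\log n)$.*

**Exact networks of growing size.** The bounds for $C$ are tight up to constant factors. The network keeps a pool of registers. At each reset it moves to an empty register, and erases the old one at exponential speed.

**Theorem 3.** *Fix a counter machine. For every $r\ge2$ there is an IRNN with $O(r)$ neurons, a linear classifier, and integer parameters bounded independently of $r$, that agrees with the machine on*

- *every word of length at most $\mathrm{tow}_{r-2}(1)$, and*
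- *every word on which each counter is reset fewer than $r$ times.*

Thus the least size of an exact network for $C$ up to length $n$ is $\Theta(\log^*n)$. The least dimension for words with at most $k$ separators is $\Theta(k)$. For machines without resets, Theorem 3 recovers the claim of Weiss et al.

**Rounded networks.** Rounding lets a network read the low digits of a register without regard to the high ones. Many memories can then share one direction.

**Theorem 4.** *For every counter machine and either rounding rule, there is a rounded IRNN with a linear classifier that recognizes the same language. On inputs of length $n$, its neurons hold integers of $O(\log n)$ bits.*

**Summary.** Rounded IRNNs simulate all SKCMs, while exact IRNNs and SKCMs are incomparable. One direction of the incomparability is given by $C$.

For the other, read pairs $(\alpha,\beta)\in\{0,1\}\times\{0,1,2,3\}$ with two neurons, $X\leftarrow2X+\alpha$ and $Y\leftarrow4Y+\beta$. Accept when $1-[X-Y]_+-[Y-X]_+>0$, that is, when $X=Y$. The $2^m$ words of length $m$ with $\beta\equiv0$ give distinct values of $X$. Each is separated from the rest by the length-$m$ suffix with $\alpha\equiv0$ whose $\beta$-digits spell $2^mX$ in base 4. A counter machine has only polynomially many configurations after $m$ symbols, so it cannot recognize this language.

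## 5 Conclusions

In exact finite precision arithmetic, a ReLU network can count but cannot start counting afresh arbitrarily often. No fixed depth or width removes this limitation. The claim that IRNNs simulate SKCMs holds in rounded fixed-point arithmetic, and by Theorem 1 every such simulation of $C$ must make nonzero rounding errors.

These are statements about fixed networks on long inputs. The function $\log^*n$ is tiny at practical lengths, and we make no claim about training, floating point arithmetic or normalization layers. We leave open whether Theorem 2(b) is tight, and whether a rounded IRNN can recognize $P$.

## Appendix A: Impossibility of Resetting in Exact Arithmetic

Fix an exact network of size $s$ and dimension $d$, and put $\kappa=11s^3$. By a *quantity* in a run we mean a state coordinate, a pre-activation or a unit value at a particular step.

### A.1 Parallel States

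Two states $g,g'$ are *$M$-parallel* if each unit, at each of the steps $1,\dots,M$, can be labelled $0$, $+$ or $-$ so that the following holds for **every** word $v$ of length $M$. If $p,p'$ are the pre-activations of that unit at that step, in the runs on $v$ from $g$ and from $g'$, then:

- label $0$ implies $p=p'$;
- label $+$ implies $p,p'>0$;
- label $-$ implies $p,p'<0$.

For parallel states, the difference between the two runs in any quantity does not depend on $v$. We call this difference the *offset* of the quantity. The claim follows by induction in the order of evaluation, using two rules.

**(R1)** The offset of a pre-activation, or of a new state coordinate, is the linear part of its defining map applied to earlier offsets. Inputs and biases cancel.

**(R2)** The offset of a unit value equals that of its pre-activation under label $+$, and is zero under the other labels. Under label $0$, both offsets are zero.

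**Lemma 1.** *Let $M\ge1$. In any list of more than $2^{\kappa M}$ reachable states, two entries are $M$-parallel.*

*Proof.* First compare two runs from the same state on different words of length $M$. Suppose all quantities computed so far differ by at most $\delta$, where $\delta\ge1$. The next affine quantity has at most $2s$ terms from the state and the units, and one input term. It therefore differs by at most $2^s(2s+2)\delta\le2^{2s+1}\delta$. A step has at most $s+1$ such stages. So corresponding pre-activations differ by at most
$$R=2^{6s^2M}.$$

Fix a letter $a$, and call the run on $a^M$ the *reference run*. The *colour* of a state records, for each pre-activation $p$ of its reference run, the word "high" if $p>R$, the word "low" if $p<-R$, and the exact value of $p$ otherwise.

*States of equal colour are parallel.* Let $g,g'$ have the same colour. Label high entries $+$, low entries $-$, and the others $0$. The labels $+$ and $-$ are valid for every $v$, by the choice of $R$.

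For label $0$, we show by induction that each difference between the two runs on $v$ equals the corresponding difference between the two reference runs. Affine quantities inherit this from earlier quantities. At a unit labelled $0$, the reference pre-activations agree. Hence the pre-activations on $v$ agree too, and both value differences vanish. At a unit labelled $+$, all four pre-activations are positive, so the differences pass through unchanged. At a unit labelled $-$, all four values are zero. This completes the induction and validates the label $0$.

*There are few colours.* First record which of the intervals
$$(-\infty,-R),\quad[-R,0],\quad(0,R],\quad(R,\infty)$$
contains each reference pre-activation. There are at most $4^{sM}$ such patterns.

On the states with a given pattern, every reference pre-activation is a fixed affine function of the starting state. Among those that lie in $[-R,R]$, choose at most $d$ whose linear parts span the linear parts of all of them. The values of the chosen ones determine the colour. By exactness, each has at most $2qR+1\le2^{s+2+6s^2M}$ possible values. The number of colours of reachable states is thus at most
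$$2^{2sM+s(s+2+6s^2M)}\le2^{\kappa M}.\qquad\blacksquare$$

### A.2 Ladders

A *$k$-ladder* for a language $K$ consists of the following data for $i=1,\dots,k$:

1. a set $U_i$ of words of a common length $\ell_i$;
2. a word $v_i$ of length $V_i=\ell_{i+1}+\dots+\ell_k$;
3. an integer $m_i\ge0$.

For every $y\in U_1\cdots U_{i-1}$ and all distinct $u,u'\in U_i$, there must be a word $z$ with $|z|\le m_i$ such that exactly one of $yuv_iz$ and $yu'v_iz$ is in $K$. Fix one such $z$ in each case, and call the resulting words the *test words*.

Put $V_0=\ell_1+\dots+\ell_k$ and
$$M_i=V_i+1+\max(0,m_{i+1},\dots,m_k).$$
The ladder is *steep* if $|U_i|>2^{\kappa M_i}$ for all $i$.

**Lemma 2.** *If the network classifies all test words of a steep $k$-ladder correctly, then $d\ge k$.*

*Proof.* Apply Lemma 1 for $i=1,\dots,k$ in turn. It gives distinct $u_i,u_i'\in U_i$ such that $h(y_iu_i)$ and $h(y_iu_i')$ are $M_i$-parallel, where $y_i=u_1\cdots u_{i-1}$. Call these two states *pair $i$*.

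Number the steps from the beginning of the input, and let $T=V_0$. The labels and offsets of pair $i$ are defined from the end of $u_i$ through step $T+1+\max(0,m_{i+1},\dots,m_k)$. Let $\Delta_i\in\mathbb R^d$ be the offset of the state after step $T$. Then
$$\Delta_i=h(y_iu_i'v)-h(y_iu_iv)\quad\text{for every }v\text{ of length }V_i .$$
We show that $\Delta_1,\dots,\Delta_k$ are linearly independent.

Suppose instead that $\Delta_i=\sum_{j<i}c_j\Delta_j$ for some $i$ and real $c_j$, where the sum is empty if $i=1$. Let $z$ be the suffix that the ladder provides for $y_i,u_i,u_i'$. Consider the runs on
$$w=y_iu_iv_iza\qquad\text{and}\qquad w'=y_iu_i'v_iza .$$
The extra letter $a$ only serves to evaluate the output unit on the two test words.

For each $j<i$, **both** $w$ and $w'$ begin with $y_ju_j$, and both have length at most $T+m_i+1$. So the labels of pair $j$ apply to both runs at every step after $T$.

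We claim that, from the state after step $T$ onward, each quantity satisfies
$$(\text{its value on }w')-(\text{its value on }w)=\sum_{j<i}c_j\cdot(\text{its offset for pair }j).\tag{1}$$
For the state after step $T$, this is our assumption. Affine quantities inherit (1) by (R1), since $w$ and $w'$ have the same letters after step $T$. Now suppose (1) holds for the pre-activation of a unit. There are three cases.

- *Every pair $j<i$ labels the unit $0$.* All its offsets vanish. By (1), its pre-activations on $w$ and $w'$ are equal. So are its values, and (1) holds for them.
- *Some pair $j<i$ labels it $+$.* Its pre-activation is positive on both $w$ and $w'$, so no pair before $i$ labels it $-$. The difference of values equals the difference of pre-activations. By (R2), the same is true of every offset in the sum. Hence (1) holds for the value.
- *Some pair $j<i$ labels it $-$.* Its pre-activation is negative on both words, so no pair before $i$ labels it $+$. Both sides of (1) vanish for the value.

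This proves the claim. In each of the three cases, the two pre-activations are equal or have the same strict sign. Applied to the output unit in the last step, this says that the two test words receive the same classification. Exactly one of them is in $K$, a contradiction. $\blacksquare$

### A.3 Proofs of Theorems 1 and 2

**Last segments.** If $L$ is regular, so is $\mathrm{Last}(L)$. It is then recognized by an integer IRNN, by the automaton construction recalled in Appendix B.1.

Suppose $L$ is not regular. We build a steep $k$-ladder for $\mathrm{Last}(L)$ from $i=k$ down to $i=1$. When level $i$ is reached, $V_i$ and $M_i$ are already determined.

The language $L$ has infinitely many residuals $w^{-1}L$, and there are finitely many words of length at most $V_i$. So for some $v_i\in\Sigma^{V_i}$, the residuals $(wv_i)^{-1}L$ with $w\in\Sigma^*$ take infinitely many values. Choose $2^{\kappa M_i}+1$ words $w$ for which they are distinct. Let $m_i$ bound the lengths of suffixes in $\Sigma^*$ that separate these residuals pairwise.

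Let $\ell_i$ exceed the lengths of the chosen words, and fix $a\in\Sigma$. Let $U_i$ consist of the corresponding words
$$a^{\ell_i-1-|w|}\,\#\,w .$$
The last segment of a test word at level $i$ is $wv_iz$, whatever precedes it. So this is a steep ladder, and its test words have at most $k$ separators. Lemma 2 gives $d\ge k$. Since $k$ is arbitrary, Theorem 1 follows. $\blacksquare$

**The counter.** Take $k=d+1$ and $V_k=0$. Define downward
$$\ell_i=2^{\kappa(2V_i+1)}+1,\qquad U_i=\{\#^{\ell_i-j}a^j:0\le j<\ell_i\},\qquad v_i=a^{V_i}.$$
The suffix $b^{j+V_i}$ separates the $j$th word from the others. We may therefore take $m_i=\ell_i+V_i=V_{i-1}$. Then $M_i=2V_i+1$, the ladder is steep, and its test words have length at most $2V_0$. By Lemma 2 the network errs on one of them, so $n<2V_0$.

Put $Y_i=6\kappa(V_i+1)$, so that $Y_i\ge66$. Since $V_{i-1}+1\le2^{3\kappa(V_i+1)}$, we have
$$Y_{i-1}\le6\kappa\cdot2^{Y_i/2}\le2^{Y_i}.$$
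As $Y_k=66s^3$, it follows that $n<Y_0\le\mathrm{tow}_{d+1}(66s^3)$. This proves Theorem 2(a); the bound on $s$ follows from $d\le s$.

**Bracket prefixes.** Again take $k=d+1$. Let $U_i$ consist of all words of $\ell_i=\kappa(2V_i+1)+1$ opening brackets, and let $v_i$ consist of $V_i$ opening brackets. The suffix that closes $uv_i$ separates $u$ from every other member of $U_i$.

So again $m_i=V_{i-1}$ and $M_i=2V_i+1$, and the ladder is steep. Now $V_{i-1}+1\le3\kappa(V_i+1)$, which gives $n<2V_0<2(3\kappa)^{d+1}$. This proves Theorem 2(b). $\blacksquare$

## Appendix B: Constructions

### B.1 From Counter Cells to IRNNs

A *counter cell* is a feed-forward ReLU circuit whose units take nonnegative integer values, after rounding if rounding is allowed. It maps a state and a one-hot command, one of *inc*, *dec*, *reset* and *nop*, to a new state and a flag. The commands act on a count $Q$, initially zero, and the flag must be $1$ if the new count is zero and $0$ otherwise. We only use command sequences that keep $Q\ge0$.

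The next lemma combines the counter compression of Fischer et al. (1968) with Minsky's (1967) encoding of automata.

**Lemma 3.** *Fix a counter machine and a bound on the depth of the cell. From a counter cell with $S$ units one can build an IRNN with $O(S)$ neurons and a linear classifier, with one copy of the cell for each counter, that agrees with the machine as long as the flags it reads are correct. On an input of length $n$, it uses the answers to at most $n$ commands per copy. A copy receives no more resets than its counter does. The parameters are bounded in terms of the machine and the parameters of the cell, and are integers if those of the cell are.*

*Proof.* **The ring.** Insert copying units to arrange the cell in $D\ge2$ layers, with the flag in layer $D-1$ and the new state in layer $D$. Replace the constant $1$ in the biases by the sum of the command bits, copied from layer to layer. Each layer now maps zero to zero.

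Make all these units neurons of an IRNN, and let layer 1 read layer $D$ and the command. Initially layer $D$ holds the initial state of the cell, and the other layers are zero. Commands are issued at times $0,D,2D,\dots$, and the command bits are zero at other times. A single wave then travels around the ring. The flag for a command issued at time $t$ appears at time $t+D-1$, in time to influence the command at time $t+D$.

**The controller.** A finite automaton stores the state of the machine and the time modulo $D$. For each counter, it also stores a buffer $\beta\in[-3D,3D]$, a sign $\varepsilon$, the current command, and whether a reset has occurred since the last command. Let $c$ be the value of the simulated counter. Just after each command, with $Q$ denoting the count that results from it, we maintain
$$c=\beta+\varepsilon DQ,\qquad|\beta|\le2D,\qquad Q>0\ \Rightarrow\ \varepsilon\beta>D .$$
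Initially $\beta=Q=0$ and the command is *nop*.

During the next $D$ steps the controller applies the operations of the machine to $\beta$, and uses $\beta$ for zero tests. These tests are correct. If $Q=0$, or if a reset has occurred in these steps, then $c=\beta$. Otherwise $\varepsilon\beta\ge1$, and both $c$ and $\beta$ are nonzero.

The controller then reads the flag and takes the first applicable action.

1. If a reset has occurred, it issues *reset*.
2. If $|\beta|>2D$, it sets $\varepsilon=\operatorname{sign}\beta$, subtracts $\varepsilon D$ from $\beta$, and issues *inc*. The sign is unchanged if $Q>0$.
3. If $Q>0$ and $|\beta|\le D$, it adds $\varepsilon D$ to $\beta$ and issues *dec*.
4. Otherwise it issues *nop*.

Each action restores the invariant.

**The encoding.** Suppose there are $k$ counters. Use one neuron for each triple consisting of a controller state $\gamma$, a symbol $\sigma$ and a flag vector $\zeta\in\{0,1\}^k$. Use also a start neuron that is on only at time $0$. The indicator $I_\gamma$ of the current controller state is the sum of the neurons that lead to $\gamma$. The neuron for $(\gamma,\sigma,\zeta)$ is updated to
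$$\Big[I_\gamma+x_\sigma+\sum_{j=1}^k\mathbf 1(\mathrm{flag}_j=\zeta_j)-k-1\Big]_+ .$$
Each indicator in the sum is either $\mathrm{flag}_j$ or $1-\mathrm{flag}_j$, so this is an IRNN update. The command bits and the acceptance bit are sums of indicators $I_\gamma$. $\blacksquare$

### B.2 A Pool of Registers

*Proof of Theorem 3.* The cell has $r$ registers. Register $j$ has a value $x_j$, an eraser $e_j$ and an activity bit $\alpha_j$. Initially $\alpha_1=1$ and everything else is zero. Let $\iota,\delta,\rho$ be the bits for *inc*, *dec* and *reset*. Using $\min(y,y')=y-[y-y']_+$, the cell computes
$$
\begin{aligned}
x_j'&=[x_j-e_j]_+ +[\alpha_j+\iota-1]_+-[\alpha_j+\delta-1]_+,\\
e_j'&=\min\big(2e_j+[\alpha_j+\rho-1]_+,\ x_j'\big),\\
\alpha_j'&=[\alpha_j-\rho]_+ +\Big[\rho-x_j-\sum_{l<j}[1-x_l]_+\Big]_+,\\
\mathrm{flag}&=\sum_j[\alpha_j'-x_j']_+ .
\end{aligned}
$$
It has constant depth, $O(r)$ units and bounded integer parameters.

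The active register holds the count and has eraser zero. A reset retires it and activates the first register whose value is zero. That register has eraser zero too, since $e_j\le x_j$ always holds. The cell is therefore correct until some reset finds all $r$ values nonzero.

Call the execution of one command a *round*. Suppose a register is retired with value $y$. By induction, after $A$ further rounds of inactivity it has
$$x=[y-2^A+1]_+,\qquad e=\min(2^A,x).$$
Its value is then nonzero only if $y\ge2^A$.

Suppose the first failure is in round $t$. The $r-1$ inactive registers were last retired in rounds $t_1<\dots<t_{r-1}<t$, with values $y_1,\dots,y_{r-1}$. In particular, at least $r$ resets have been issued.

Put $t_0=0$ and $A_i=t-1-t_i$. The $i$th of these registers is nonzero after round $t-1$, so $y_i\ge2^{A_i}$. It was activated with value zero no earlier than round $t_{i-1}$, so $y_i\le t_i-t_{i-1}$. Hence
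$$A_{i-1}=A_i+(t_i-t_{i-1})\ge2^{A_i}.$$
Since $A_{r-1}\ge0$, we get $t>A_0\ge\mathrm{tow}_{r-2}(1)$. Lemma 3 completes the proof. $\blacksquare$

An iterated logarithm also appears in the work of Vitányi (1982), who simulates $n$ steps of a counter machine obliviously, in real time, with $\log^*n$ heads.

### B.3 Resetting with Rounding

We use the following result.

**Theorem (Vitányi, 1985).** *Consider a multicounter machine with the additional one-step instruction "set counter $i$ to the value of counter $j$". It can be simulated on-line by a Turing machine with one work tape and one head that takes a bounded number of steps per simulated step and is* oblivious*: the position of the head after $t$ steps depends only on $t$. The space used is optimal, which for counters starting at zero means $O(\log t)$ cells in $t$ steps.*

A reset is an assignment from a second counter that stays at zero. We thus obtain an oblivious machine $\mathcal T$ that executes our four commands. Give it *nop* whenever it asks for a command and none is waiting. We may then run it for a fixed number of steps per command, after which its finite control shows whether the count is zero.

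*Proof of Theorem 4.* By Lemma 3, it suffices to implement one step of $\mathcal T$ by a fixed ReLU circuit with rounding, using values polynomial in the time.

Choosing between a push and a pop on a large register needs a control signal as large as the register. The input cannot supply such a signal quickly. We obtain it from a second copy of $\mathcal T$, the *pilot*, which receives only *nop* and stores its bits at a large scale. By obliviousness, the pilot moves its head exactly as the main copy does.

Let the tape alphabet be $\{1,\dots,A\}$, and let $B\ge2A+2$ be a power of two. Let $N$ be the number of cells visited so far, and put $G=B^N$. Each copy stores the scanned symbol with its finite control. The other visited cells form a left and a right stack, each of height at most $N-1$. Popping an empty stack yields a blank.

**The main copy.** A stack $s_1\cdots s_m$, with $s_1$ on top, is stored as
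$$X=\sum_i s_iB^{i-1}.$$
Pushing $s$ gives $BX+s$. Popping gives $\lfloor X/B\rfloor$, and the top symbol is $X-B\lfloor X/B\rfloor$, with $0$ indicating an empty stack.

One unit computes $\lfloor X/B\rfloor$. Its pre-activation is $X/B$ when rounding down, and $X/B-(B-1)/(2B)$ when rounding to nearest. These are the only units at which rounding changes a value.

The finite control is stored in bits and updated by Boolean gates. The top symbol $s$ is converted to bits by the tests $\min([s-j+1]_+,1)$ for $j=1,\dots,A$.

For each head move $\mu\in\{\text{left},\text{right},\text{stay}\}$ and each stack, compute the candidate result $X^\mu$. It is less than $G$. The pilot supplies a signal $E_\mu$, equal to $G$ for the actual move and to $0$ for the others. The new stack is
$$\sum_\mu\min(X^\mu,E_\mu).\tag{2}$$

**The pilot.** The pilot stores $G$ in a register and represents each bit by $0$ or $G$. Negation is $G-b$, and conjunction is $[b+b'-G]_+$. Its stacks use the encoding of Siegelmann and Sontag (1995), scaled by $G$:
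$$Z=G\sum_i2s_iB^{-i}.$$
Since $2A/(B-1)<1$, we have $0\le Z<G$. For a nonempty stack we also have $2s_1\le BZ/G<2s_1+1$. Therefore
$$F_j=\min\big([BZ-(2j-1)G]_+,\ G\big)$$
equals $G$ if the stack is nonempty and $s_1\ge j$, and equals $0$ otherwise.

Popping gives $BZ-2\sum_{j=1}^AF_j$. Pushing $s$ gives $(Z+2sG)/B$, where $sG$ is a linear combination of scaled bits. This division is exact, because the resulting stack has height at most $N$. The signals $E_\mu$ are Boolean functions of the scaled control bits, and the pilot selects its new stacks as in (2).

Finally, the pilot computes a scaled bit $E_{\rm new}$ that says whether the head has moved toward an empty stack, that is, onto a new cell. Every register $Y$ of the pilot, including $G$ itself, satisfies $Y\le G$. All of them are replaced simultaneously by
$$Y+\min\big((B-1)Y,\ BE_{\rm new}\big).$$
This multiplies them by $B$ exactly when $N$ increases, and so maintains $G=B^N$.

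Composing a fixed number of these steps gives a counter cell with dyadic parameters. Its values are $O(B^N)$, where $N=O(\log t)$ after $t$ steps. The IRNN of Lemma 3 therefore uses integers of $O(\log n)$ bits on inputs of length $n$. $\blacksquare$
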